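# Termination Errors in Stationary Environments – A Converse to the Ballot Theorem

Claude

*Autonomous unpublished manuscript*

*Abstract—* A learner that quits when its negative rewards catch up with its positive ones wrongly abandons a task of reward ratio $k$ with probability $2/(k+1)$. This is the ballot theorem, and it describes one rule. We prove a converse that describes all rules. For environments that are stationary and ergodic under random play, with no Markov or mixing assumption, we determine which functions of the environment can be the termination probability of some learning algorithm. A positive function occurs if and only if it extends to a concave, lower semicontinuous function, and every function that occurs is produced by random play with a generalized ballot rule. We deduce that the classical rule is uniformly most powerful, and that the trade-off between Type I and Type II errors is linear for every pair of classes of environments. We construct a learner whose probability of never quitting equals the optimal discounted value whenever that value is positive, and show that this is minimax optimal. We also show that Ryabko's necessary condition for testing ergodic hypotheses is sufficient for open and for σ-compact alternatives, but not in general.

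*Keywords-Ballot theorem; premature termination; reinforcement learning; ergodic process; filling scheme; sequential test*

## I. INTRODUCTION

Any user of reinforcement learning (RL) must decide when an unrewarding task should be given up. Kuang and Leung [1] study the rule that stops once the negative rewards are at least as numerous as the positive ones, which they call Rule I. If there are $k>1$ positive rewards for each negative one, in random order, the rule errs with probability $2/(k+1)$, as in Bertrand's ballot theorem [2]. Their aim is an account of termination that does not depend on the learning algorithm. They leave open how far other mechanisms can reduce the error, and how it trades off against the error of persisting in a hopeless task.

Much is known when rewards are independent. Tests of power one [3] make the error arbitrarily small, optimal ruin probabilities have been studied for bandits [4], and Keane and O'Brien [5] characterize the output probabilities of procedures that toss a coin of unknown bias. Rewards in RL, however, usually have memory of unknown length. The ballot theorem has been extended to cyclically exchangeable sequences [6], stationary sequences [7] and random walks of finite variance [8], but these results evaluate a given rule. For ergodic processes, Nobel [9] and Ryabko [10] give conditions for the existence of consistent tests. Ryabko's condition is necessary and sufficient for complementary hypotheses, and the case of general pairs is posed as an open problem in [11].

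This paper determines all termination probabilities that learning algorithms can attain in stationary ergodic environments (Theorems 1 and 2). Choosing a rule then becomes a problem about concave functions, from which we obtain exact optimal errors (Theorems 3 to 6). The construction adapts the filling scheme of Chacon and Ornstein [12]. Related schemes are used for stopping Markov processes in [13] and for selecting a site of a stationary configuration in [14]. The approximation argument in Theorem 2 follows the theory of Choquet simplices [15], and has a counterpart in topological dynamics [16].

## II. ATTAINABLE TERMINATION PROBABILITIES AND OPTIMAL RULES

### A. Environments and Learners

There are $A\ge1$ actions and finitely many observations. Observation $o$ carries a reward $r(o)\in[-1,1]$. A *trial* is a pair $Z_t=(a_t,o_t)$, and a *word* is a finite sequence of trials. An environment draws $o_t$ from a law that may depend on $a_t$ and on the entire past.

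*Random play* chooses actions uniformly and independently. We identify an environment with the law $P$ of $(Z_1,Z_2,\dots)$ under random play, and write $P(w)$ for the probability that this sequence begins with $w$. The laws that arise are those satisfying

$$\sum_o P(w(a,o))=P(w)/A\quad\text{for all }w,a. \tag{1}$$

Let $\mathcal M$ be the set of such laws that are invariant under the shift $T$, and let $\mathcal E\subseteq\mathcal M$ consist of the ergodic ones. Thus $\mathcal E$ contains every finite Markov decision process, fully or partially observed, that is irreducible under random play and starts in the resulting steady state. For $A=1$ it contains every stationary ergodic stream of observations. The episode of [1], repeated periodically, is a mixture of members of $\mathcal E$.

The set $\mathcal M$ is convex, and it is compact and metrizable under convergence of all word probabilities. Ergodic laws are extreme points of it. In the ergodic decomposition $P=\int Q\,W_P(dQ)$, the measure $W_P$ is the law of the limiting word frequencies of a sample path. These frequencies satisfy (1) almost surely, by the law of large numbers for bounded martingale differences. Hence $W_P$ is carried by $\mathcal E$.

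A *learner* is any randomized algorithm which, after each history, either chooses an action or terminates. On terminating it may announce one of several verdicts. Let $c(w)$ be $A^{|w|}$ times the product of the learner's own probabilities of taking the actions in $w$ and then terminating. Its probability of ever terminating in the environment $P$ is

$$p(P)=\sum_w c(w)P(w),\qquad c(w)\ge0. \tag{2}$$

The probability of each verdict has the same form. In particular, $p$ is affine and lower semicontinuous on $\mathcal M$, and $p(P)=\int p\,dW_P$. We call $f:\mathcal E\to[0,1]$ *attainable* if some learner has $p=f$ on $\mathcal E$.

### B. A Universal Termination Rule

A function of the sequence of trials is *local* if it depends on finitely many trials. A *penalty* is a nonnegative local function. Rules I and II are those of [1], and we add a third.

**Rule III**: *Given finitely or countably many penalties $g_j$, fix a sequence of turns in which every index has infinitely many turns. Start with the functions $s=1$ and $b_j=g_j$. In a turn of $j$, put $y=\min(s,b_j)$ and make the replacements*

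$$s\leftarrow s-y,\qquad b_j\leftarrow(b_j-y)\circ T.$$

*Draw $U$ uniformly from $(0,1)$ and play at random. Stop at the first turn after which the value of $s$ on the observed sequence is below $U$, and blame the index whose turn it was.*

All these functions are local, so each turn can be evaluated after finitely many trials. We make at least one new trial per turn. Informally, each trial can absorb one unit of penalty and passes any excess to the preceding trial. The function $s$ is the capacity remaining at the first trial.

**Lemma 1.** For $P\in\mathcal E$, Rule III terminates with probability $\min(1,\sum_jE_Pg_j)$. If $\sum_jE_Pg_j\le1$, it blames $j$ with probability exactly $E_Pg_j$.

**Proof.** The rule stops at a given turn with probability $E_Py$. Let $b_j^{(i)}$ denote $b_j$ after $i$ turns of $j$. By stationarity, $j$ is blamed with probability

$$\theta_j=E_Pg_j-\lim_iE_Pb_j^{(i)}\le E_Pg_j .$$

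Also $\sum_j\theta_j=1-E_Ps_\infty$, where $s_\infty$ is the decreasing limit of $s$. If $s_\infty=0$ almost surely, then $\sum_j\theta_j=1$ and both claims follow.

Otherwise the event $D=\{s_\infty>0\}$ has positive probability. On $D$, every turn has $y<s$, and hence $b_j-y=0$. Therefore $b_j^{(i+1)}\le(b_j^{(i)}1_{D^c})\circ T$, and by induction

$$b_j^{(i)}\le\|g_j\|_\infty\prod_{t=1}^{i}1_{D^c}\circ T^t .$$

By ergodicity the product tends to zero almost surely. Thus $\theta_j=E_Pg_j$ for every $j$, and both claims again follow. ∎

With a single penalty $g$, the rule has a familiar form. Put $B_n=b^{(0)}+\dots+b^{(n-1)}$. After $n$ turns we have $s=(1-B_n)^+$, and $B_{n+1}=g+(B_n-1)^+\circ T$. Hence

$$B_n=\max_{1\le t\le n}\Big(\sum_{i<t}g\circ T^i-(t-1)\Big),$$

and the rule stops at the first turn $t$ with

$$\sum_{i<t}g\circ T^i>t-U. \tag{3}$$

For rewards $\pm1$ and $g=1-r(o_1)$, this is exactly Rule I. Lemma 1 then reduces to the stationary ballot theorem [7].

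Call a function $F\ge0$ on words *superadditive* if $F(ww')\ge F(w)+F(w')$, and write $F_n=F(Z_1\dots Z_n)$. By Fekete's lemma, $E_PF_n/n$ has a limit in $[0,\infty]$.

**Theorem 1.** For $f:\mathcal E\to[0,1]$, the following are equivalent.

1. $f$ is attainable.
2. $f(P)=\min(1,\sum_jE_Pg_j)$ for some sequence of penalties.
3. $f(P)=\min(1,\lim_nE_PF_n/n)$ for some superadditive $F$.

Furthermore, $f_1,\dots,f_d$ are the probabilities of $d$ distinct verdicts of one learner if and only if each is attainable and $f_1+\dots+f_d\le1$. In all cases the learner can be taken to be Rule III.

**Proof.** Statement 1 implies 2 by (2), and 2 implies 1 by Lemma 1.

Given 2, regard $g_j$ as a function of words of some length $\ell_j\ge j$. Let $F(w)$ be the sum, over $j$ and over all windows of length $\ell_j$ in $w$, of the value of $g_j$ on the window. This is finite and superadditive, and

$$E_PF_n/n=\sum_j\big(1-(\ell_j-1)/n\big)^+E_Pg_j\ \uparrow\ \sum_jE_Pg_j .$$

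Given 3, put $g_0=F_1$ and, for $j\ge1$,

$$g_j=2^{-j}\big(F_{2^j}-F_{2^{j-1}}-F_{2^{j-1}}\circ T^{2^{j-1}}\big).$$

These are penalties, and $\sum_{i\le j}E_Pg_i=2^{-j}E_PF_{2^j}$. This gives 2.

The conditions on $f_1,\dots,f_d$ are necessary by (2) and the equivalence just proved. Conversely, expand each $f_i$ as in (2) and give all the resulting penalties to Rule III. Announce verdict $i$ when a penalty of $f_i$ is blamed, and apply the second part of Lemma 1. ∎

Thus the termination probability of any RL algorithm, however it adapts its actions, can be reproduced exactly from one stream of random play.

### C. The Shape of the Attainable Probabilities

The next theorem describes the attainable functions without reference to any construction.

**Theorem 2.** A function $f:\mathcal E\to(0,1]$ is attainable if and only if it is the restriction of a concave, lower semicontinuous function $\phi:\mathcal M\to[0,1]$.

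**Proof.** Necessity follows from (2). For sufficiency, we first show that

$$\int\phi\,dW_P\le\phi(P). \tag{4}$$

Take a metric on $\mathcal M$ with convex balls. Partition $\mathcal M$ into finitely many Borel cells of diameter at most $1/n$, and move the $W_P$-mass of each cell to its barycenter. The resulting measures $W_n$ have finite support and barycenter $P$, so $\int\phi\,dW_n\le\phi(P)$. They converge weakly to $W_P$, and lower semicontinuity gives (4). In particular, $\phi>0$ on all of $\mathcal M$.

Call a local function $h$, of any sign, *low* if $E_Ph<\phi(P)$ for all $P\in\mathcal M$. We next show that

$$\phi(Q)=\sup\{E_Qh:\ h\text{ low}\}\quad\text{for }Q\in\mathcal E. \tag{5}$$

The set $\Gamma=\{(P,u):\phi(P)\le u\le1\}$ is compact, and so is its closed convex hull $\hat\Gamma$. Since $Q$ is extreme in $\mathcal M$, the lowest point of $\hat\Gamma$ above $Q$ is extreme in $\hat\Gamma$. Milman's theorem states that the extreme points of such a hull belong to the original compact set. Hence $(Q,t)\notin\hat\Gamma$ for each $t<\phi(Q)$.

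By the Hahn–Banach theorem, there are a local $h'$ and a real $\kappa$ such that $E_Ph'+\kappa u>E_Qh'+\kappa t$ for all $(P,u)\in\Gamma$. As $(Q,1)\in\Gamma$, we have $\kappa>0$, and may take $\kappa=1$. Then $h=t+E_Qh'-h'$ is low and $E_Qh=t$, proving (5).

For low $h$, the function $\phi(P)-E_Ph$ has a positive minimum on $\mathcal M$. The supremum in (5) may therefore be restricted to low functions with rational values. List these as $h_1,h_2,\dots$.

We now construct low functions $0=G_0\le G_1\le\cdots$ with $E_PG_j\ge E_Ph_j$ for all $P$. Given $G=G_{j-1}$, put

$$u_L=\Big(\frac1L\sum_{i<L}(h_j-G)\circ T^i\Big)^+ .$$

Clearly $E_P(G+u_L)\ge E_Ph_j$. Along $L=1,2,4,\dots$, convexity of the positive part makes $E_Pu_L$ nonincreasing. By the ergodic theorem and (4),

$$\lim_LE_P(G+u_L)=\int\max(E_QG,E_Qh_j)\,W_P(dQ)<\int\phi\,dW_P\le\phi(P).$$

The open sets $\{P:E_P(G+u_L)<\phi(P)\}$ therefore increase and cover $\mathcal M$. By compactness one of them equals $\mathcal M$. For that $L$, set $G_j=G+u_L$.

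By (5), the penalties $g_j=G_j-G_{j-1}$ satisfy $\sum_jE_Qg_j=\phi(Q)$ on $\mathcal E$. Theorem 1 completes the proof. ∎

For example, take $A=1$ and two observations. The entropy rate $H(P)$, in nats, is affine, upper semicontinuous and at most $\ln2$. So there is a rule whose probability of running forever is exactly $H(P)$, for every stationary binary process.

Positivity cannot be dropped from Theorem 2. The function $1-H/\ln2$ vanishes at the fair coin, which charges every word, so it is not of the form (2). This difficulty disappears for functions of finitely many word frequencies, to which we now turn.

Fix $\ell\ge1$, and let $m(P)=(P(w))_{|w|=\ell}$ and $\Delta=m(\mathcal M)$. Consider any probability vector on words of length $\ell$ whose first and last $\ell-1$ coordinates have the same law, and whose last action is uniform given the earlier trials. It is the $\ell$-word law of a stationary Markov chain of order $\ell-1$, and this chain lies in $\mathcal M$. Hence $\Delta$ is the nonnegative part of an affine subspace.

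Consequently, if $v,m\in\Delta$, $t\ge0$ and $tv\le m$ coordinatewise, then $m=tv+(1-t)v'$ for some $v'\in\Delta$. For concave $\phi\ge0$ on $\Delta$, this gives

$$tv\le m\ \Longrightarrow\ t\phi(v)\le\phi(m). \tag{6}$$

We call an environment *Markov* if its law is a Markov chain of some finite order.

**Lemma 2.** If $P\in\mathcal M$ and $m(P)\in m(\mathcal E)$, then $P$ is a limit of ergodic Markov environments $P_j$ with $m(P_j)=m(P)$.

**Proof.** Write $P^{[n]}\in\mathcal M$ for the chain of order $n-1$ with the same $n$-word law as $P$. Form the graph whose edges are the $n$-words charged by $P$, each leading from its prefix to its suffix of length $n-1$. If this graph is strongly connected, then $P^{[n]}$ is ergodic. This holds when $P$ is ergodic, since almost every path then uses every edge infinitely often.

By hypothesis, $R=P^{[\ell]}$ is therefore ergodic. It charges every word that $P$ charges. So $(1-1/j)P+R/j$ charges exactly the same words as $R$, and we may take $P_j=((1-1/j)P+R/j)^{[j]}$ for $j\ge\ell$. ∎

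For $\ell=1$ the hypothesis always holds, because $P^{[1]}$ is independent and identically distributed. In particular, $\mathcal E$ is dense in $\mathcal M$.

Define the *worst-case curve* of a learner by

$$\bar p(m)=\sup\{p(P):P\in\mathcal M,\ m(P)=m\}.$$

**Theorem 3.** (a) The curve $\bar p$ is concave on $\Delta$. For $m\in m(\mathcal E)$, the supremum may be restricted to ergodic Markov environments.

(b) For every concave $\phi:\Delta\to[0,1]$, the function $\phi(m(P))$ is attainable.

**Proof.** Concavity holds because $p$ and $m$ are affine. The rest of (a) follows from Lemma 2 and lower semicontinuity.

For (b), let $N(w)$ be the vector counting the occurrences of each $\ell$-word in $w$, and put

$$F(w)=\sup\{t\phi(v):t\ge0,\ v\in\Delta,\ tv\le N(w)\}.$$

Then $0\le F(w)\le|w|$. Since $\phi$ is concave and $N(ww')\ge N(w)+N(w')$, the function $F$ is superadditive.

Let $P\in\mathcal E$, $m=m(P)$ and $0<\varepsilon<1$. Words of probability zero almost surely never occur. So, almost surely, for all large $n$,

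$$(1-\varepsilon)nm\le N(Z_1\dots Z_n)\le(1+\varepsilon)nm .$$

The left inequality gives $F_n\ge(1-\varepsilon)n\phi(m)$. The right inequality and (6) give $F_n\le(1+\varepsilon)n\phi(m)$. Hence $E_PF_n/n\to\phi(m)$, and Theorem 1 applies. ∎

### D. Minimizing the Termination Error

Let $\mathcal B\subseteq\mathcal E$ be any nonempty class of environments regarded as hopeless. Define

$$\beta(m)=\sup\{t\ge0:\ tv\le m\text{ for some }v\in\operatorname{conv}m(\mathcal B)\}. \tag{7}$$

This is the largest share of the frequencies $m$ that hopeless environments can account for. One learner turns out to be optimal for all $m$ simultaneously.

**Corollary 1.** Every learner that terminates almost surely on $\mathcal B$ has $\bar p\ge\beta$. Some such learner has $p(P)=\beta(m(P))$ for all $P\in\mathcal E$.

**Proof.** The concave function $\bar p$ equals one on $m(\mathcal B)$, and hence on its convex hull. Now (6) gives $\bar p\ge\beta$. The function $\beta$ is itself concave, at most one, and equal to one on $m(\mathcal B)$, so Theorem 3(b) applies. ∎

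Take $A=1$ and rewards $\pm1$, with a fraction $q=1/(k+1)\le1/2$ of negative rewards. If $\mathcal B$ consists of the environments of negative mean, then (7) gives $\beta=2q=2/(k+1)$. Thus neither Rule II of [1] nor any other mechanism that abandons all these environments improves on the worst case of Rule I. The ballot rule is also optimal in a pointwise sense.

**Corollary 2.** Let $A=1$, suppose that some observation has reward $1$, and let $\mu(P)$ be the mean reward. Fix $\mu_0<1$ and $0<\alpha<1$, and consider all rules with $p\le\alpha$ on $\{P\in\mathcal E:\mu(P)\ge\mu_0\}$. Among them, rule (3) with

$$g=\alpha\,\frac{1-r(o_1)}{1-\mu_0}$$

has the largest termination probability in every $P\in\mathcal E$ with $\mu(P)<\mu_0$.

**Proof.** By Lemma 1, this rule has $p=\min(1,\alpha(1-\mu)/(1-\mu_0))$, so it is eligible. Take any eligible rule and any $P\in\mathcal E$ with $\mu(P)<\mu_0$. Mix $P$, with weight $t=(1-\mu_0)/(1-\mu(P))$, with the environment of constant reward $1$. The mixture has mean $\mu_0$, so its termination probability is at most $\alpha$ by Theorem 3(a) with $\ell=1$. Hence $tp(P)\le\alpha$. ∎

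For rewards $\pm1$ and $\alpha=1-\mu_0=2/(k+1)$, this uniformly most powerful rule is Rule I.

With several actions, a task should be judged by its best policy. Fix $0\le\gamma<1$, and let

$$V^*(P)=\sup_\pi V^\pi(P),\qquad V^\pi(P)=(1-\gamma)\,E^\pi\sum_{t\ge1}\gamma^{t-1}r(o_t),$$

where $\pi$ ranges over all history-dependent policies.

**Theorem 4.** There is a learner that, in every $P\in\mathcal E$, runs forever with probability exactly $\max(V^*(P),0)$.

Conversely, suppose that the rewards $+1$ and $-1$ are both available, and that a learner terminates almost surely in every ergodic environment with $V^*<0$. Then for each $v\in[0,1]$, the supremum of its termination probability over ergodic Markov environments with $V^*=v$ is at least $1-v$.

**Proof.** For a nonempty word $w$ with last observation $o$, let $\pi(w)$ be the product of the probabilities that $\pi$ gives to its actions, and put

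$$c_\pi(w)=(1-\gamma)\gamma^{|w|-1}(1-r(o))A^{|w|}\pi(w).$$

Then $0\le c_\pi(w)\le2A^{|w|}$ and $1-V^\pi(P)=\sum_wc_\pi(w)P(w)$. Words longer than $L$ contribute at most $2\gamma^L$ to this sum.

Let $N_w(x)$ count the occurrences of $w$ in the word $x$. The function

$$F(x)=\inf_\pi\sum_wc_\pi(w)N_w(x)$$

is superadditive, and $E_PF_n\le n(1-V^*(P))$. Keeping only the finitely many words of length at most $L$, the ergodic theorem gives

$$\liminf_nF_n/n\ge1-V^*(P)-2\gamma^L\quad\text{almost surely.}$$

By Fatou's lemma, $E_PF_n/n\to1-V^*(P)$. Theorem 1 gives the first claim.

For the converse, consider environments whose observations form an ergodic stream with rewards $\pm1$, independent of the actions. They belong to $\mathcal E$, because the product of an ergodic process and an independent identically distributed one is ergodic. In them $V^*$ is the mean reward, and any learner acts as a randomized stopping rule for the stream. The case $A=1$ of Corollary 1, with Theorem 3(a), gives the bound $2q=1-v$. ∎

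Bertrand's margin $(k-1)/(k+1)$ is thus replaced by the optimal value, although the learner knows neither the environment nor its optimal policy.

### E. Trading Type I against Type II Errors

Let $\mathcal G,\mathcal B\subseteq\mathcal E$ be arbitrary classes of worthwhile and hopeless environments, with $\mathcal G$ nonempty. Following the terminology of [1], the Type II error is $\sup_{\mathcal G}p$. The Type I error is $\sup_{\mathcal B}(1-p)$. Let $e(\mathcal G,\mathcal B)$ be the infimum of the Type II error over learners with no Type I error.

**Theorem 5.** For $0\le\delta<1$, the infimum of the Type II error over learners with Type I error at most $\delta$ is $(1-\delta)\,e(\mathcal G,\mathcal B)$. Moreover,

$$e(\mathcal G,\mathcal B)=\inf_\phi\ \sup_{P\in\mathcal G}\phi(P), \tag{8}$$

where $\phi:\mathcal M\to[0,1]$ ranges over the concave, lower semicontinuous functions equal to one on $\mathcal B$.

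**Proof.** By (2) and Theorem 1, if $p$ is attainable then so is $\min(1,cp)$ for every $c>0$. Taking $c=1-\delta$ and $c=1/(1-\delta)$ gives the two inequalities in the first claim.

The function $p$ of a learner with no Type I error is allowed in (8). Conversely, if $\phi$ is allowed, then $\varepsilon+(1-\varepsilon)\phi$ is attainable for $0<\varepsilon<1$ by Theorem 2, and it equals one on $\mathcal B$. ∎

For Borel $\mathcal B$, put

$$\omega(\mathcal G,\mathcal B)=\sup\{W_P(\mathcal B):P\in\overline{\mathcal G}\}.$$

For $A=1$, Ryabko [10] considers tests that keep a prescribed level on $\mathcal G$ at each sample size, and almost surely reject from some point on under $\mathcal B$. He shows that $\omega=0$ is necessary for such tests to exist at every level, and sufficient when $\mathcal B=\mathcal E\setminus\mathcal G$. In that case $\mathcal B$ is relatively open in $\mathcal E$.

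A *test* here is a function $\psi$ from words to $[0,1]$, the probability of rejection. A termination rule gives one, namely the probability of having stopped by the end of the word.

**Theorem 6.** For Borel $\mathcal B$ we have $e\ge\omega$, and the following hold.

(a) If $\mathcal B$ is compact, then $e=\omega$.

(b) If $\mathcal B$ is σ-compact, or relatively open in $\mathcal E$, then $e=0$ if and only if $\omega=0$.

(c) With $A=1$ and four observations, there are a countable $\mathcal G$ and a Borel $\mathcal B$ with $\omega=0$ and $e=1$. Indeed, no test has both $\sup_n\sup_{P\in\mathcal G}E_P\psi(Z_1\dots Z_n)<1$ and $E_Q\psi(Z_1\dots Z_n)\to1$ for all $Q\in\mathcal B$.

**Proof.** If $p=1$ on $\mathcal B$, then $p(P)=\int p\,dW_P\ge W_P(\mathcal B)$. By lower semicontinuity, $p$ has the same supremum on $\mathcal G$ as on $\overline{\mathcal G}$. Hence $e\ge\omega$.

Let $C\subseteq\mathcal M$ be compact, and suppose that $0<t<e(\mathcal G,\mathcal B\cap C)$. By Corollary 1, for every $\ell$ there are $P_\ell\in\mathcal G$ and $Q_\ell\in\operatorname{conv}C$ with $tQ_\ell\le P_\ell$ on words of length $\ell$, and hence on shorter words. A subsequence yields $P\in\overline{\mathcal G}$ and a mixture $Q$ of members of $C$ such that $tQ\le P$ as measures. Now $W_P(\mathcal B)$ is the $P$-probability of a fixed Borel event, namely that the limiting word frequencies lie in $\mathcal B$. Therefore

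$$\omega\ge W_P(\mathcal B)\ge t\,W_Q(\mathcal B). \tag{9}$$

For (a), take $C=\mathcal B$, so that $W_Q(\mathcal B)=1$.

For (b), we first cover $\mathcal B$ by compact sets $C_1,C_2,\dots$ all of whose members $R$ have $W_R(\mathcal B)>0$. This is immediate if $\mathcal B$ is σ-compact. If $\mathcal B=O\cap\mathcal E$ with $O$ open, use the set $\mathcal M\setminus\overline{\operatorname{conv}}(\mathcal M\setminus O)$. It is open and hence σ-compact, it contains $\mathcal B$ by Milman's theorem, and each of its members has $W_R(O)>0$.

Any mixture $Q$ of members of $C_n$ then has $W_Q(\mathcal B)>0$. If $\omega=0$, (9) forces $e(\mathcal G,\mathcal B\cap C_n)=0$. Choose attainable $f_n$ equal to one on $\mathcal B\cap C_n$ and at most $\varepsilon2^{-n}$ on $\mathcal G$. By Theorem 1, $\min(1,\sum_nf_n)$ is attainable, so $e\le\varepsilon$.

For (c), we use a diagonal argument in the spirit of Davies [17]. Let the observations be pairs of bits. Let $Q_{x,y}$ make all bits independent, with means $x$ and $y$ in the two coordinates, and put $P_x=\int_0^1Q_{x,y}\,dy$. Let $X\subset[0,1]$ be the Cantor set. The space of tests is compact and metrizable, so there is a continuous map $x\mapsto\psi_x$ from $X$ onto it. The set

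$$D=\{(x,y)\in X\times[0,1]:\ \liminf_nE_{Q_{x,y}}\psi_x(Z_1\dots Z_n)<1\}$$

is Borel. So is the set $X_0$ of those $x$ whose section $D_x$ has positive Lebesgue measure. A Borel set whose nonempty sections have positive measure has a Borel selector [18, Corollary 18.7]. Thus there is a Borel function $y(\cdot)$ on $X_0$ with $(x,y(x))\in D$. Let $\mathcal B=\{Q_{x,y(x)}:x\in X_0\}$, which is Borel.

The compact set $K=\{P_x:x\in X\}$ is disjoint from the compact set of all $Q_{x,y}$. For each large $j$, choose finitely many ergodic laws within $1/j$ of $K$, such that every point of $K$ is within $1/j$ of one of them. Let $\mathcal G$ consist of all these laws. Then $\mathcal G\cap\mathcal B=\emptyset$ and $\overline{\mathcal G}=\mathcal G\cup K$. For each $x$, the class $\mathcal B$ contains $Q_{x,y}$ for at most one $y$. Hence $\omega=0$.

Suppose that a test $\psi=\psi_x$ has level $\alpha<1$ on $\mathcal G$ at every sample size. By continuity it has level $\alpha$ under $P_x$. Fatou's lemma then gives $x\in X_0$, so the power of $\psi$ does not tend to one under $Q_{x,y(x)}\in\mathcal B$. ∎

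## III. EXAMPLES AND RESULTS INTERPRETATION

Table I evaluates (7) with $\ell=1$ in four scenarios. The entries are exact, and no simulation is involved. The second row follows from linear programming duality, and is the buffered failure probability of reliability theory [19]. In the last row, $q_a$ is the frequency of negative rewards on trials that use action $a$.

TABLE I. LEAST WORST-CASE TERMINATION ERROR

| Rewards | Must terminate when | Least error | Example |
|---|---|---|---|
| $\pm1$, negative fraction $q$ | $q>1/2$ | $\min(1,2q)$ | $q=0.2$ gives $0.40$ |
| $\pm1$, negative fraction $q$ | $q\ge q_1$ | $\min(1,q/q_1)$ | $q=0.2$, $q_1=0.8$ gives $0.25$ |
| Unequal magnitudes | mean $\le0$ | $\min_{\lambda\ge0}E(1-\lambda r)^+$ | $+\tfrac12$ and $-1$ in ratio $9:1$ gives $0.30$ |
| $\pm1$, several actions | all $q_a>1/2$ | $\min(1,2\min_aq_a)$ | $q_a=0.2,\,0.5,\,0.7$ gives $0.40$ |

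Simple environments already come close to these bounds. Consider the tolerant rule that stops when negative rewards lead by $B$. With independent rewards of ratio $k$, its error is $k^{-B}$.

Now let a hidden regime be drawn at the start and redrawn with probability $1/L$ after each trial, where $L>B$. Put $\varepsilon=\sqrt{B/L}$ and $q=1/(k+1)$. With probability $2q/(1+\varepsilon)$ the regime is poor, and gives independent rewards $\pm1$ of mean $-\varepsilon$. Otherwise every reward is positive. The overall ratio is still $k$.

In a lasting poor regime, the rule stops after $B/\varepsilon$ trials on average. A redraw therefore intervenes with probability at most $B/(\varepsilon L)=\varepsilon$, and the error is at least

$$\frac{2}{k+1}\cdot\frac{1-\varepsilon}{1+\varepsilon}.$$

For $k=4$ and $B=10$, the error is below $10^{-6}$ with independent rewards, but above $0.39$ when $L=10^5$. Rule I has error $0.40$ in both cases. A guaranteed gain from tolerance thus requires some knowledge of how long the environment remembers.

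## IV. CONCLUSIONS AND FUTURE WORK

We have characterized the termination probabilities of all learning algorithms in stationary ergodic environments. For positive probabilities, concavity and lower semicontinuity are the only constraints, and a generalized ballot rule attains everything they allow. In this setting the error $2/(k+1)$ found in [1] is the minimax error, Rule I is uniformly most powerful at that level, and the whole trade-off between the two errors is determined by one number.

These results concern whether a learner ever terminates. They do not bound its running time, and Rule III may be slow and may lose much reward while playing at random. It remains open which termination probabilities are attainable under a constraint on delay or loss, or under a known bound on the mixing time.
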